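# PSEUDOLINEAR WEIGHTED SUMS OF *n*-SET FUNCTIONS OF FULL RANK

Claude

*Autonomous unpublished manuscript*

For $k$ differentiable $n$-set functions, defined on all $n$-tuples of measurable sets and having everywhere linearly independent derivatives, the possible sets of weights that give a pseudolinear weighted sum are determined. Unless two independent weighted sums are linear fractional with a common denominator, there are at most $k(k+1)/2$ such weights, up to scalar factors. This bound is attained for every $k$, and it fails without the condition on the derivatives.

## 1. INTRODUCTION AND PRELIMINARIES

In this paper, we determine for which weights $\lambda$ a weighted sum $\lambda^tF$ of $n$-set functions $F_1,\dots,F_k$ can be pseudolinear. Bhatia and Kumar [1] carried the characterization of Chew and Choo [2] over to $n$-set functions. They obtained proper efficiency and duality under the hypothesis that $\lambda^tF$ is pseudolinear (Theorems 3.4(ii) and 3.5 of [1]). We show how far this hypothesis reaches beyond linear fractional programming with a common denominator. For $F$ of full rank on the whole of $A^n$, we list all possible sets of such weights and construct an example of each (Theorems 3.1 and 3.2). The sharp bound $k(k+1)/2$ follows (Theorem 4.1).

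The closest earlier results concern point functions and belong to web geometry. Kasner [7] and Prenowitz [12] showed that a plane map which keeps four families of lines straight is projective; this gives the bound for $k=2$. The case of $k+1$ families of hyperplanes in general position goes back to Graf and Sauer [5], Sauer and Bartsch. It has recently been treated by Makhul and Swanepoel [8], whose concurrent and cyclic curves of genus one correspond to the two kinds of core below. For $k+2$ smooth families in general position, projective rigidity is known (see Pirio [11]). Tohăneanu [13] classified, in rank three, the arrangements with a quadratic logarithmic derivation, which is a pointwise analogue of our question. Our extremal configuration is also extremal in Heller's bound [6] for unimodular systems. Here $k$ is arbitrary, and neither general position nor second derivatives are assumed.

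Let $(X,A,\mu)$ be a finite atomless measure space with $\mu(X)>0$. For $S\in A^n$ put $I_S=(I_{S_1},\dots,I_{S_n})\in L_\infty^n$, and let $\langle\cdot,\cdot\rangle$ be the pairing of $L_1^n$ with $L_\infty^n$. Following Morris [9] and Corley [3], $G:A^n\to\mathbb R$ is differentiable if for each $S$ there is $DG_S\in L_1^n$ with
$$G(R)=G(S)+\langle DG_S,I_R-I_S\rangle+o(\|I_R-I_S\|_1).$$
A function $c+\langle g,I_S\rangle$ is called *affine*. A quotient of affine functions with positive denominator is called *linear fractional*.

*Definition* 1.1 ([1]) — A differentiable $G$ is *pseudolinear* if, for all $R,S\in A^n$, $\langle DG_S,I_R-I_S\rangle\ge0$ implies $G(R)\ge G(S)$, and $\langle DG_S,I_R-I_S\rangle\le0$ implies $G(R)\le G(S)$.

*Definition* 1.2 — A differentiable $F:A^n\to\mathbb R^k$ has *full rank* if the derivatives of its components are linearly independent at every $S$. We put
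$$W(F)=\{\lambda\in\mathbb R^k:\lambda^tF\text{ is pseudolinear on }A^n\}.$$

*Definition* 1.3 — A *core* in $\mathbb R^k$ is a set of one of two kinds:

- a *linear core*, that is, a subspace of dimension at least 2;
- a *simplex core* $\{c(v_i-v_j):c\in\mathbb R,\ 0\le i<j\le r\}$, where $r\ge1$ and $v_0,\dots,v_r$ are affinely independent.

A *block* is the union of a core $K$ and finitely many (possibly no) *ears*. An ear consists of the lines through vectors $z_1,\dots,z_s$, where $s\ge2$ and $z_1+\dots+z_s\in K\setminus\{0\}$. The vectors $z_1,\dots,z_{s-1}$ of all the ears together must be linearly independent modulo $\operatorname{span}K$.

An *admissible cone* is $\{0\}$ or a union of blocks whose spans form a direct sum.

Thus the lines of a simplex core are the edges of a complete graph, and an ear is a new path joining two of its vertices.

A *circuit* is a minimal linearly dependent set of at least three vectors, which we rescale when convenient. In any family of lines through $0$, being equal or lying in a common circuit is an equivalence relation. The spans of its classes, called *components*, form a direct sum (Oxley [10], Chapter 4). We also need the following two results.

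*Theorem* 1.1 (Lyapunov; see [4], Chapter IX) — Let $Q=\{x\in L_\infty^n:0\le x_i\le1\}$. For $x\in Q$ and $g_1,\dots,g_m\in L_1^n$, there is $R\in A^n$ with $\langle g_j,I_R\rangle=\langle g_j,x\rangle$ for all $j$. In particular, the $I_R$ are weak\* dense in $Q$.

*Theorem* 1.2 (Prenowitz [12]) — A homeomorphism between plane regions which carries a 4-web of lines to a 4-web of lines is projective. Here a 4-web consists of four families, each having exactly one line through every point of the region, these four lines being distinct.

## 2. WEIGHTED SUMS OF POINT FUNCTIONS

In this section $\Omega$ is a nonempty open convex subset of a real normed space, and $f:\Omega\to\mathbb R^k$ is a continuous open map. Affine functions are understood to be continuous. We write $f_\lambda=\lambda^tf$ and $f_\Lambda=(f_\lambda)_{\lambda\in\Lambda}$.

*Definition* 2.1 — A weight $\lambda\ne0$ is *flat* if every level set of $f_\lambda$ has the form $\Omega\cap\{h=0\}$, with $h$ affine and nonconstant. We call $h$, which is unique up to a factor, a *leaf* of $\lambda$. Let $W(f)$ consist of $0$ and the flat weights.

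For a set $\Lambda$ of flat weights, $E(\Lambda)$ is the span of all their leaves, and $U_x(\Lambda)$ is the span of those leaves which vanish at $x$. A flat weight $\lambda$ is a *pencil weight* if $\dim E(\lambda)=2$.

We use the following elementary facts.

- If $\lambda$ is flat, $f_\lambda$ is constant or strictly monotone on each segment. Hence the leaf at level $t$ can be scaled to have the sign of $f_\lambda-t$.
- If finitely many affine functions have a common zero in $\Omega$, every affine function vanishing at all such zeros is a linear combination of them.
- A finite-dimensional space of affine functions without a common zero in $\Omega$ has a member positive on $\Omega$, by separation.

In particular, a pencil weight satisfies
$$f_\lambda=\psi(\ell_1/\ell_0),\tag{2.1}$$
where $\ell_0,\ell_1$ is a basis of $E(\lambda)$, $\ell_0>0$, and $\psi$ is continuous and strictly monotone.

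*Lemma* 2.1 — For every set $\Lambda$ of flat weights and every $x\in\Omega$, $\dim U_x(\Lambda)=\operatorname{rank}\Lambda$.

PROOF: We may take $\Lambda$ finite. The leaf at $x$ of a flat weight $\lambda$ lies in $U_x(\Lambda)$ if and only if $f_\lambda$ is constant on the fibre of $f_\Lambda$ through $x$. Since $f$ is open, this holds if and only if $\lambda\in\operatorname{span}\Lambda$. Now adjoin the weights one at a time. ∎

*Lemma* 2.2 — Let $\Lambda$ be a circuit of $c$ flat weights.

(a) $\dim E(\Lambda)=c$, and $U_x(\Lambda)=\{h\in E(\Lambda):h(x)=0\}$.

(b) Let $T$ be a finite set of flat weights in $\operatorname{span}\Lambda$, let $M$ be a fibre of $f_T$ (with $M=\Omega$ if $T$ is empty), and let $r=\operatorname{rank}\Lambda-\operatorname{rank}T$. The restrictions of $E(\Lambda)$ to $M$ have a basis $\ell_0,\dots,\ell_r$ with $\ell_0>0$. The map $\pi=(\ell_1/\ell_0,\dots,\ell_r/\ell_0)$ takes $M$ onto an open convex set $D\subset\mathbb R^r$. On $M$ we have $f_\Lambda=\varphi\circ\pi$, where $\varphi$ is a homeomorphism of $D$ onto an open subset of an $r$-dimensional affine space.

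PROOF: (a) Scale the weights so that $\lambda_1+\dots+\lambda_c=0$. Fix $x$, put $U=U_x(\Lambda)$, and let $h_i(s)$ be the leaf of $\lambda_i$ at level $f_{\lambda_i}(x)+s$. Since $f$ is open, there is $\delta>0$ such that the $h_i(s_i)$ have a common zero in $\Omega$ whenever $\sum s_i=0$ and all $|s_i|<\delta$. By Lemma 2.1, they then satisfy a linear relation with all coefficients nonzero.

For $s\ne0$, $h_i(s)$ does not vanish at $x$, so it spans a line $w_i(s)$ modulo $U$. Taking just two $s_i$ nonzero gives $w_i(s)=w_j(-s)$ for $i\ne j$. As $c\ge3$, it follows that $w_i(s)=w(s)$ is independent of $i$ and even in $s$.

Taking three $s_i$ nonzero shows that $w(s)=w(s')$ implies $w(s+s')=w(s)$, for $s,s'>0$ with $s+s'<\delta$. Hence $w(ms)=w(s)$ for integers $m$ with $0<ms<\delta$, and $w$ is constant on the nonzero rationals in $(-\delta,\delta)$.

So a space $P_x$ of dimension $c$ contains all $h_i(s)$ with $s\in(-\delta,\delta)$ rational. If rationals $s_m$ tend to $s\in(-\delta,\delta)$, the normalized leaves $h_i(s_m)$ have a nonzero limit point in $P_x$. It is nonnegative on one side of the level set of $h_i(s)$ and nonpositive on the other, so it is a multiple of $h_i(s)$. Thus $P_x$ is the span of the leaves through any small neighbourhood of $x$. It is locally constant in $x$, hence constant. The second assertion follows by comparing dimensions.

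(b) The kernel of restriction to $M$ is $U_x(T)$, for $x\in M$; this gives the basis. The map $\pi$ is a submersion and takes segments to segments. For $z,z'\in M$, each of the conditions $\pi(z)=\pi(z')$ and $f_\Lambda(z)=f_\Lambda(z')$ is equivalent to $U_z(\Lambda)=U_{z'}(\Lambda)$. Both maps are continuous and open into $r$-dimensional affine spaces, so $\varphi$ is a homeomorphism. ∎

*Lemma* 2.3 — Let $\lambda_1,\dots,\lambda_c$ be a circuit of flat weights with sum zero, and write $f_i=f_{\lambda_i}$. If $\lambda_1,\lambda_2$ are pencil weights, then one of the following holds.

(i) $f_1$ and $f_2$ are linear fractional with a common denominator.

(ii) $f_1=\kappa\log(a/b)$ and $f_2=\kappa\log(a'/b')$, where $\kappa>0$ and $a,b,a',b'$ are affine and positive on $\Omega$. Moreover, $\{3,\dots,c\}$ splits into possibly empty sets $I,J$ such that, up to additive constants,
$$\sum_{i\in I}f_i=\kappa\log(b/a'),\qquad\sum_{i\in J}f_i=\kappa\log(b'/a).\tag{2.2}$$

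PROOF: For $j\ge3$, let $M_j(x)$ be the fibre through $x$ of $(f_i)_{i\ne1,2,j}$. By Lemma 2.2(b), the restrictions of $E(\lambda_1)$ and $E(\lambda_2)$ to $M_j(x)$ lie in a space of dimension three. They are distinct planes, since the leaves $h_1,h_2$ at $x$ remain independent and the other leaves do not vanish at $x$. Their intersection is spanned by some $\ell$ with $\ell(x)=1$.

In the local projective coordinates $p=h_1/\ell$, $q=h_2/\ell$ on $D$, we have
$$p=\alpha(f_1-f_1(x)),\qquad q=\beta(f_2-f_2(x)),$$
where $\alpha,\beta$ are continuous, strictly monotone and zero at $0$. On $M_j(x)$ the level sets of $f_1+f_2$ are those of $f_j$, and so are straight. Hence, for small $s,t$ and some function $\omega$,
$$\beta(t-s)=\omega(t)\alpha(s)+\beta(t).$$
Putting $t=0$ gives $\beta(-s)=\omega(0)\alpha(s)$, so that $\beta(t+s)=\beta(s)\omega(t)/\omega(0)+\beta(t)$. Symmetry in $s,t$ gives a constant $\gamma$ with
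$$\beta(s+t)=\beta(s)+\beta(t)+\gamma\beta(s)\beta(t).$$
If $\gamma=0$, then $\beta$ and $\alpha$ are linear. Near $x$ in $M_j(x)$, both $f_1$ and $f_2$ are then linear fractional with denominator $\ell$. Otherwise $1+\gamma\beta(s)=e^{s/\kappa_0}$ for some $\kappa_0\ne0$, and there
$$f_1-f_1(x)=-\kappa_0\log(1+\gamma\omega(0)p),\qquad f_2-f_2(x)=\kappa_0\log(1+\gamma q).\tag{2.3}$$

Since $x$ is arbitrary, the function $\psi$ of (2.1), for $\lambda_1$ or $\lambda_2$, is near each point a Möbius function or a multiple of the logarithm of one. It is therefore analytic, and one such formula holds throughout. The formula determines the denominator, or else $\kappa>0$ and the two affine functions, up to scalar factors in the functions. By the local calculation, $f_1$ and $f_2$ are of the same type, with the same $\kappa=|\kappa_0|$.

We next note that *a function $\Theta$ which is constant on every $M_j(x)$ is constant*. Indeed, $\Theta$ factors through the open map $(f_3,\dots,f_c)$, and the resulting function is constant along every coordinate line. So $\Theta$ is locally constant.

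In the fractional case, apply this to the ratio of the two denominators. This gives (i).

In the logarithmic case, (2.3) shows that $a/b'$ or $b/a'$ is constant on $M_j(x)$. They are not both constant, because $f_j$ is not. The $M_j(x)$ are the fibres of a continuous open map, so the set of $x$ for which a given continuous function is nonconstant on $M_j(x)$ is open. Since $\Omega$ is connected, the alternative does not depend on $x$.

Put $j$ in $I$ if $a/b'$ is constant on the $M_j(x)$, and in $J$ otherwise. In either case $\Theta=\kappa\log(b/a')-\sum_{i\in I}f_i$ is constant on $M_j(x)$. This proves the first equation of (2.2), and the second follows from $\sum f_i=0$. ∎

*Lemma* 2.4 — Let $Y$ be a finite set of pairwise nonproportional flat weights. Suppose that its linear relations form a two-dimensional space, and that every member occurs in some relation. Put two members in the same *class* if their coefficients are proportional as functionals on this space. Suppose there are $m\ge3$ classes. Then, for each class $Z$ and each relation $\rho$ not vanishing on $Z$, the *class sum* $g=\sum_{z\in Z}\rho_zz$ is a pencil weight.

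PROOF: A nonzero relation vanishes on at most one class. Hence $Z$ is independent, $\Lambda=Y\setminus Z$ is a circuit, and $\operatorname{span}Z\cap\operatorname{span}\Lambda=\mathbb Rg$.

Suppose first that $|Z|\ge2$. Apply Lemma 2.2(b) to $\Lambda$, with $T$ empty. Then $f_g=u\circ\pi$, where $u$ is a nonconstant linear function of $\varphi$. So $u$ is open, and its level sets are topological manifolds of dimension $r-1$. By Lemmas 2.1 and 2.2(a),
$$U_x(Z)\cap E(\Lambda)=U_x(Z)\cap U_x(\Lambda)\quad\text{has dimension }1.\tag{2.4}$$
Consequently $\pi$ maps the fibre of $f_Z$ through $x$ onto an open piece of a hyperplane. On this piece $u$ is constant, since $g\in\operatorname{span}Z$.

By invariance of domain, each level set $\Sigma$ of $u$ coincides near each of its points with a hyperplane $H$. The points of $H\cap D$ near which $\Sigma$ coincides with $H$ form an open and closed subset of $H\cap D$. Thus $H\cap D\subset\Sigma$.

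A segment lying in no such section crosses all the level sets it meets transversally. As $u$ is open, it has no local extremum inside that segment, and so is strictly monotone there. Any two points of $\Sigma$ therefore lie in a common section, whence $\Sigma=H\cap D$. So $g$ is flat.

Now $Z\cup\{g\}$ is a circuit, and $E(g)\subset E(\Lambda)\cap E(Z\cup\{g\})$. By (2.4), the members of this intersection which vanish at $x$ form a line. Hence $\dim E(g)=2$.

It remains to treat classes with one member. If $m=3$, the three class sums are proportional. Some class then has at least two members, and we are done.

Let $m\ge4$. The class sums $g_1,\dots,g_m$ are all flat, and any $m-1$ of them form a circuit. We show that $g_1$ is a pencil weight. Fix $x$, let $T$ consist of all but one of $g_2,\dots,g_{m-2}$, and let $M$ be the fibre of $f_T$ through $x$. Apply Lemma 2.2(b) with $\Lambda=\{g_2,\dots,g_m\}$, so that $r=2$. The four $g_i$ outside $T$ are pairwise independent modulo $\operatorname{span}T$. Their level sets form a 4-web of lines in $D$, which $\varphi$ carries to four families of parallel lines. By Theorem 1.2, $f_{g_1}$ is linear fractional on $M$.

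Let $P$ be the span of the leaves of $g_1$ at levels close to $f_{g_1}(x)$. Its restriction to $M$ has dimension 2, so every member of $P$ vanishing at $x$ lies in $U_x(T\cup\{g_1\})$. By Lemma 2.1, the intersection of these spaces over all choices of $T$ is $U_x(g_1)$. Hence $\dim P=2$. Any two distinct leaves in $P$ span it, so $P$ is locally constant in $x$. Therefore $P=E(g_1)$. ∎

*Theorem* 2.1 — $W(f)$ is an admissible cone. Each component $B$ is a line, a circuit, or a block whose core $K$ consists of $0$ and the pencil weights in $B$. In the last case:

(a) if $K$ is a linear core, the $f_\lambda$, $\lambda\in K$, are linear fractional with a common denominator;

(b) if $K$ is a simplex core of rank at least 2, the $v_i$ can be chosen so that $f_{v_i-v_j}=\log(a_i/a_j)$, with the $a_i$ affine and positive on $\Omega$.

PROOF: A line is a simplex core of rank one, and a circuit is such a core with one ear. So let $B$ be any other component. Define $K$ as in the statement and put $L=\operatorname{span}K$. Every flat weight in $\operatorname{span}B$ belongs to $B$.

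We use the following fact about an arbitrary family of vectors.

(∗) *If a minimal dependent set $C$ meets another one, then it meets one, $C'\ne C$, such that the relations on $C\cup C'$ form a two-dimensional space.*

To see this, let $C_1\neq C$ be a minimal dependent set meeting $C$. Choose a minimal subset $C_2$ of $C_1\setminus C$ which is dependent modulo $\operatorname{span}C$. The relations on $C\cup C_2$ form a two-dimensional space. Let $C'$ be the support of a nonzero relation vanishing at a chosen member of $C$. It is minimal dependent and contains $C_2$. It meets $C$ because $C_2$ is independent.

*Step* 1: *Every circuit $C$ in $B$ has a proper subset whose span contains a pencil weight.* Since $B$ is a component other than $C$, some other circuit meets $C$. Take $C'$ from (∗). In $C\cup C'$, the sets $C\setminus C'$ and $C'\setminus C$ are classes, and there is a further class in $C\cap C'$. Apply Lemma 2.4 to $C\setminus C'$. In particular, $K\ne\{0\}$.

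*Step* 2: *$K$ is a core, and* (a), (b) *hold.* This is clear if $K$ is a line. Otherwise any two lines of $K$ lie in a circuit, and Lemma 2.3 applies to them.

In case (i), all $f_\lambda$, $\lambda\in K$, have the same denominator. Every nonzero member of $L$ is then a pencil weight, so $K=L$.

In case (ii), each line of $K$ gives the multiples of some $\log(a/b)$. Collect all the affine functions which occur, one from each proportionality class, and fix one of them, $a_0$. By (2.2), after rescaling the others, each $a$ satisfies $\log(a/a_0)=f_{v_a}$ for some $v_a\in\operatorname{span}B$. Every difference $v_a-v_b$, $a\ne b$, is a pencil weight. So $K$ consists of the multiples of these differences.

To check affine independence, suppose that $\sum c_av_a=0$ and $\sum c_a=0$. Then $\sum c_a\log a$ is constant. Differentiate along a line on which the functions involved remain pairwise nonproportional. The nonconstant ones give distinct poles, and at most one is constant. So all $c_a=0$, and $K$ is a simplex core.

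Now choose a vector on each line of $B$ outside $K$. Call a set of these vectors *critical* if it is minimal dependent modulo $L$.

*Step* 3: *If a critical set $Z$ is scaled so that its sum $\sigma$ lies in $L$, then $\sigma\in K\setminus\{0\}$.* If $\sigma=0$, then $Z$ is a circuit, and Step 1 contradicts minimality. So write $-\sigma=y_1+\dots+y_p$, with $y_i\in K$ and $p\geq1$ least.

Suppose $p\ge2$. Then $K$ is not a subspace, and $Z\cup\{y_1,\dots,y_p\}$ is a circuit with sum zero. Lemma 2.3(ii), applied to $y_1,y_2$, splits the other members into two sets whose sums lie in $K$. By minimality, one of these sets contains $Z$. This expresses $\sigma$ as a sum of at most $1+(p-2)$ members of $K$, a contradiction. Hence $p=1$. Also $|Z|\ge2$, because $Z$ is disjoint from $K$.

*Step* 4: *Distinct critical sets are disjoint.* Otherwise (∗), applied modulo $L$, gives intersecting critical sets $Z\ne Z'$ whose union has a two-dimensional space of relations modulo $L$. Let $\sigma,\sigma'\in K\setminus\{0\}$ be given by Step 3.

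If $\sigma,\sigma'$ are independent, apply Lemma 2.4 to $Z\cup Z'\cup\{\sigma,\sigma'\}$. Besides the classes of $\sigma$ and $\sigma'$, there is a class contained in $Z\cap Z'$.

If they are proportional, apply it to $Z\cup Z'\cup\{\sigma\}$. Here $Z\setminus Z'$, $Z'\setminus Z$ and the class of $\sigma$ are three different classes.

In both cases a proper subset of $Z$ is a class, and its class sum lies in $K$. This contradicts the minimality of $Z$.

Finally, each chosen vector lies in a circuit, so it occurs in a relation modulo $L$. Every such relation is a combination of relations supported on critical sets. Hence the critical sets partition the chosen vectors, and deleting one vector from each leaves a set independent modulo $L$. By Step 3 they are ears, and $B$ is a block. ∎

*Remark* 2.1: Let $f$ be differentiable on an open convex subset of $\mathbb R^N$, with Jacobian of rank $k$ everywhere. Then $f$ is open, and for $\lambda\ne0$ pseudolinearity of $f_\lambda$ is equivalent to flatness (cf. [2]). So Theorem 2.1, and the bound deduced from it in Section 4, also hold for pseudolinear point functions.

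## 3. WEIGHTED SUMS OF *n*-SET FUNCTIONS

From now on $\Omega$ is the norm interior of the weak\* compact set $Q\subset L_\infty^n$. For a differentiable $G$, write $h_S(x)=\langle DG_S,x-I_S\rangle$.

If $G$ has a weak\* continuous extension $\hat G$ to $Q$, then this extension is unique, and
$$\hat G(I_S+\varepsilon(x-I_S))=G(S)+\varepsilon h_S(x)+o(\varepsilon)\qquad(x\in Q,\ \varepsilon\downarrow0).\tag{3.1}$$
Indeed, $\|x-I_S\|_1=\langle1-2I_S,x-I_S\rangle$ is weak\* continuous on $Q$. So the estimate defining differentiability passes from the dense set of the $I_R$ to $Q$.

*Lemma* 3.1 — A nonconstant pseudolinear $G$ has a weak\* continuous extension $\hat G$ to $Q$ with the same range, and
$$\operatorname{sign}(\hat G(x)-G(S))=\operatorname{sign}h_S(x)\qquad(x\in Q,\ S\in A^n).\tag{3.2}$$

PROOF: The range $J$ of $G$ is an interval, because $G$ is continuous and $A^n$ is connected. Theorem 1.1 and pseudolinearity give, for $x\in Q$,
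$$h_S(x)\ge0\ge h_T(x)\ \Rightarrow\ G(S)\le G(T).\tag{3.3}$$

We first show that $J$ is compact. Let $G(S^j)$, $j\ge0$, increase strictly to $\sup J$, and put $h_j=h_{S^j}$. For $j\ge1$, $h_j$ takes both signs on $Q$, and $h_j\le0$ implies $h_{j+1}<0$ by (3.3). The Lagrange multiplier theorem gives $c_j>0$ with $h_{j+1}\le c_jh_j$ on $Q$.

After positive rescaling, the $h_j$ therefore decrease to an upper semicontinuous affine function $h:Q\to[-\infty,\infty)$. By compactness, $\max h\ge0$. The maximizers form a closed face of $Q$, which contains an extreme point $I_R$. Then $G(R)\ge G(S^j)$ for all $j$, so $\sup J$ is attained. The infimum is treated in the same way.

Define $\hat G(x)=\sup\big(\{\min J\}\cup\{G(S):h_S(x)>0\}\big)$. By (3.3), $\hat G(x)>G(S)$ implies $h_S(x)>0$. If $\hat G(x)<G(S)$, choose $T$ with $G(T)$ strictly between these values. Then $h_T(x)\le0$, and (3.3) gives $h_S(x)<0$. It follows that $\hat G$ extends $G$ and that, for $t\in J$,
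$$\{\hat G\le t\}=Q\cap\bigcap_{G(S)>t}\{h_S\le0\},\qquad\{\hat G\ge t\}=Q\cap\bigcap_{G(S)<t}\{h_S\ge0\}.$$
These sets are weak\* closed, so $\hat G$ is weak\* continuous. They are also convex. Together with (3.1), this shows that $h_S(x)>0$ implies $\hat G(x)>G(S)$, and likewise for the opposite sign. ∎

*Lemma* 3.2 — Let $F$ have full rank, and let $W(F)$ span $\mathbb R^k$. Then $F$ has a weak\* continuous extension $f$ to $Q$, which is open on $\Omega$. Moreover, $W(F)\subset W(f)$, and every pencil weight of $f$ belongs to $W(F)$.

PROOF: After a linear change we may assume that each $F_i$ is pseudolinear. Put $f_i=\hat F_i$. For $0\ne\lambda\in W(F)$, the extension of $\lambda^tF$ is $f_\lambda$, and $\lambda$ is flat by (3.2).

Given $x\in\Omega$, Theorem 1.1 gives $S$ such that the leaves of $f_1,\dots,f_k$ at $x$ all vanish at $I_S$. By (3.2), $F(S)=f(x)$. Choose $y_1,\dots,y_k\in L_\infty^n$ dual to the derivatives of $F_1,\dots,F_k$ at $S$. By (3.2), $f_i(x+\sum s_jy_j)-f_i(x)$ has the sign of $s_i$ for small $s$. The Poincaré–Miranda theorem now shows that $f$ is open.

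Let $\lambda$ be a pencil weight and $G=\lambda^tF$. By Lemma 2.1, the members of $E(\lambda)$ are weak\* continuous. They have no common zero $z\in Q$. Otherwise $f_\lambda$ would be constant on the segment from $z$ to each $x\in\Omega$, and hence on $\Omega$.

We may therefore take $\ell_0>0$ on all of $Q$ in (2.1). By continuity, $f_\lambda=\psi(q)$ on $Q$, where $q=\ell_1/\ell_0$ and $\psi$ is, say, strictly increasing. The derivative of $q$ at $I_S$ in the direction $x-I_S$ is
$$e_S(x)=\big(\ell_1(x)-q(I_S)\ell_0(x)\big)/\ell_0(I_S),$$
which has the sign of $f_\lambda(x)-G(S)$. At least one of the open sets $\Omega\cap\{e_S>0\}$, $\Omega\cap\{e_S<0\}$ is nonempty. On it, (3.1) gives $h_S=ce_S$, where $c\ge0$ is a one-sided derivative of $\psi$. Hence $h_S=ce_S$ identically, and $c>0$ by full rank. So $G$ is pseudolinear. ∎

*Theorem* 3.1 (*Necessary conditions*) — Let $F:A^n\to\mathbb R^k$ have full rank. Then $W(F)$ is an admissible cone, and its blocks can be written so that:

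(a) on each linear core, the functions $\lambda^tF$ are linear fractional with a common denominator;

(b) on each simplex core of rank at least 2, $(v_i-v_j)^tF=\log(a_i/a_j)$, with the $a_i$ affine and positive on $A^n$.

PROOF: Replacing $\mathbb R^k$ by $\operatorname{span}W(F)$, we may apply Lemma 3.2 and Theorem 2.1. The cone $W(F)$ arises from $W(f)$ by deleting some lines, none of which contains a pencil weight. Each deleted line is a whole component, or belongs to a circuit component or to an ear. The remaining lines of that circuit or ear are independent modulo all the other lines, so they become blocks of rank one. Thus $W(F)$ is admissible. We regard an intact circuit component as a line with one ear.

The formulas of Theorem 2.1 extend to $Q$. Indeed, $f$ is bounded, and the numerator and denominator of each nonconstant ratio have no common zero in $Q$, as shown above. So the denominator in (a) and the $a_i$ in (b) stay positive on $Q$. ∎

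*Theorem* 3.2 (*Realization*) — Every admissible cone $N\subset\mathbb R^k$ equals $W(F)$ for some $F:A^n\to\mathbb R^k$ of full rank.

PROOF: Take sufficiently many disjoint sets $X_j$ of positive measure, and put
$$u_j(S)=\mu(S_1\cap X_j)/\mu(X_j).\tag{3.4}$$
The vector $u(S)$ ranges over a whole unit cube. By a *variable* we mean a function $c+\varepsilon u_j$, with a different $j$ for each variable. Assume first that $N$ spans $\mathbb R^k$. We prescribe $\lambda^tF$, linearly in $\lambda$, on each block.

For a core of rank $r$, take variables $a_0,\dots,a_r$ with constant term 1. To a basis of a linear core assign $a_1/a_0,\dots,a_r/a_0$. In a simplex core, assign $\log(a_i/a_j)$ to $v_i-v_j$.

For an ear $z_1,\dots,z_s$ we use the classical additive parameters on singular curves of genus one (see [8]). Take $s-1$ new variables $c_l$.

- Suppose the core is linear and $b/a_0$ is assigned to $\sum z_l$. Assign to the $z_l$ the roots $t_l$ of
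$$P(t)=a_0t^s-bt^{s-1}+c_1t^{s-2}+\dots+c_{s-1}.$$
- Suppose the core is a simplex core, and scale the ear so that $\sum z_l=v_i-v_j$. Assign to the $z_l$ the logarithms of the roots $t_l$ of
$$P(t)=a_jt^s+c_1t^{s-1}+\dots+c_{s-1}t+(-1)^sa_i.$$

Choose the constant terms of the $c_l$ so that, for $\varepsilon=0$, the roots are real and distinct, and positive in the second case. Then take $\varepsilon>0$ small. Viète's formulas show that the assignments are consistent.

A block of rank $r$ uses $r+1$ variables. The $r$ ratios of the other variables to $a_0$ have independent derivatives and are smooth functions of $F$. Hence $F$ has full rank.

The functions assigned to the cores are pseudolinear. Each root $t_l$ stays in a fixed interval on which $P'$ has constant sign. For $\tau$ in that interval, $t_l-\tau$ has the sign of $-P(\tau)/P'(\tau)$, and $P(\tau)$ is affine in $u$. Where $t_l=\tau$, we have $dt_l=-dP(\tau)/P'(\tau)$. So $t_l$ is pseudolinear, as is its logarithm in the second case.

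Thus $N\subset W(F)\subset W(f)$, with $f$ as in Lemma 3.2. The leaves of a block span the same space as its variables. The leaves $P(\tau)$ of $z_l$ span the space of coefficients of $P$, so
$$\dim E(z_l)=s+1.\tag{3.5}$$

We now show that $W(f)=N$. Each block of $N$ lies in one component of $W(f)$, and each component is spanned by the blocks it contains. Let $B'$ be a component of rank $r\ge2$. Any two of its lines lie in a circuit, so by Lemma 2.2(a) all its leaves span a single line modulo $U_x(B')$. Hence $\dim E(B')=r+1$. If $B'$ contains $m$ blocks of $N$, their leaves span a space of dimension $r+m$. So $B'$ contains just one block $B$.

If $B'$ is a circuit, then $B=B'$, since a proper subset of a circuit is independent. Otherwise let $K,K'$ be the cores of $B,B'$, with $K'$ as in Theorem 2.1. Then $K\subset K'$. By (3.5), an ear $Z$ of $B$ has no line in $K'$. It is dependent modulo $\operatorname{span}K'$, so it contains an ear $Z'$ of $B'$. Lemma 2.2(a), applied to $Z'$ and its sum, together with (3.5) gives $|Z|+1\le|Z'|+1$. So $Z=Z'$.

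Comparing ranks, we see that $B$ and $B'$ have the same ears and that $\operatorname{span}K=\operatorname{span}K'$. If $K$ is a subspace, then $K=K'$. If not, $K'$ cannot be linear, because $\log(a_1/a_0)$ is not linear fractional. It is then a simplex core with as many lines as $K$, and again $K=K'$. Hence $W(F)=N$.

If $N$ does not span $\mathbb R^k$, assign to each vector of a basis of a complement a function $(1+u_j)^2+(1+u_{j'})^2$, with new indices $j,j'$. Full rank is preserved. A weighted sum involving such a function has circular level curves in $(u_j,u_{j'})$, so it is not pseudolinear. ∎

## 4. OPTIMIZATION PROBLEM WITH PSEUDOLINEAR WEIGHTED SUMS

Consider the problem of [1], posed on the whole of $A^n$:

(P) Minimize $[F_1(S),\dots,F_k(S)]$ subject to $H_j(S)\le0$ for $j=1,\dots,m$, and $S\in A^n$.

We say that $F$ has a *fractional pair* if $\lambda^tF$ and $\nu^tF$ are linear fractional with a common denominator for two linearly independent weights $\lambda,\nu$. In that case $W(F)$ contains a plane.

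*Theorem* 4.1 (*Sharp bound*) — Let $F$ have full rank and no fractional pair. Then $W(F)$ contains at most $k(k+1)/2$ lines. For $k\ge3$, equality holds if and only if $F$ is an invertible linear transform of
$$\big(\log(a_1/a_0),\dots,\log(a_k/a_0)\big),$$
where the $a_i$ are affine and positive on $A^n$.

PROOF: By Theorem 3.1, all cores are simplex cores. A block with a core of rank $r_0$ and ears of sizes $s_j$ has rank $r=r_0+\sum(s_j-1)$. Its number of lines is
$$\frac{r_0(r_0+1)}2+\sum s_j\ \le\ \frac{r_0(r_0+1)}2+2(r-r_0)\ \le\ \frac{r(r+1)}2.$$
The last inequality is strict if $r\ge3$ and $r>r_0$. Also $r(r+1)/2$ is strictly superadditive. This proves the bound. For $k\ge3$, equality forces $W(F)$ to be one simplex core of rank $k$, and Theorem 3.1(b) gives the formula. Conversely, all the functions $\log(a_i/a_j)$ are pseudolinear. ∎

*Example* 4.1 — With $u_j$ as in (3.4), put
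$$F_i=\log\frac{1+u_i}{1+u_{i-1}},\qquad i=1,\dots,k.$$
This is the construction of Theorem 3.2 without ears, for which $\varepsilon$ need not be small. So $F$ has full rank, and $W(F)$ consists exactly of the $k(k+1)/2$ lines through $e_i+\dots+e_j$, $i\le j$. Now replace $F$ by $(M^t)^{-1}F$, where $M$ is an invertible matrix with positive entries. The weights become $M(e_i+\dots+e_j)$. Thus the bound is attained even with strictly positive weights.

If the individual objectives are also pseudolinear, as in Theorem 3.4(i) of [1], much less is possible.

*Theorem* 4.2 (*Two positive weights*) — Let $F$ have full rank and pseudolinear components. Let $\lambda,\nu\in W(F)$ be strictly positive and nonproportional. Partition $\{1,\dots,k\}$ according to the value of $\nu_i/\lambda_i$. Then the functions $\sum_{i\in Z}\lambda_iF_i$, one for each part $Z$, are linear fractional with a common denominator. In particular, $F$ has a fractional pair.

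PROOF: Apply Lemma 2.4 to $\{e_1,\dots,e_k,\lambda,\nu\}$ and the extension $f$. The classes are $\{\lambda\}$, $\{\nu\}$ and the parts, so their number $p$ is at least 4. The class sums are pencil weights, and any $p-1$ of them form a circuit. They therefore lie in the core of a component which is neither a line nor a circuit.

In a simplex core they would be $p$ distinct edges of a complete graph, any $p-1$ of which form a cycle. The symmetric difference of two of these cycles would consist of two distinct edges with all vertex degrees even, which is impossible. So the core is linear, and Theorem 3.1(a) applies. ∎

*Remark* 4.1: Let $F$ have full rank and no fractional pair. By inequality (3.18) of [1], a solution of (P) covered by Theorem 3.4(ii) of [1] minimizes $\lambda^tF$ over the feasible set, for some positive $\lambda\in W(F)$. Whatever the constraints, the objective values of all such solutions therefore lie in at most $k(k+1)/2$ supporting hyperplanes of the attainable set. If each $F_i$ is pseudolinear, they lie in a single one.

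*Remark* 4.2: An admissible cone is a finite union of subspaces. So if $F$ has full rank, $k\ge2$, and $W(F)$ has positive Lebesgue measure, then all the $F_i$ are linear fractional with a common denominator. This applies in particular to $k\geq2$ functions of full rank with a common proportional function, as in Remark 2.2 of [1].

The last example shows that full rank cannot be weakened to linear independence of the objectives.

*Example* 4.2 — Put $y_0=r+1+u_0$ and $y_i=u_i$ for $1\le i\le r$. Take as objectives $y_0^2+\dots+y_r^2$ and the products $y_iy_j$, $i<j$. These $k=1+r(r+1)/2$ functions are linearly independent modulo constants. Their weighted sums are the quadratic forms $q(y)$ with equal diagonal entries.

Suppose $q\ne0$ is pseudolinear. Then some level set $\{q=t\}$, $t\ne0$, contains an open piece of a hyperplane. So $q-t$ has a linear factor, the form $q(y)-tz^2$ has rank at most 2, and $q$ has rank one. Hence
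$$q=c\,(y_0\pm y_1\pm\dots\pm y_r)^2.$$
Each of these functions is pseudolinear, because the expression in brackets is positive.

Thus $W(F)$ consists of exactly $2^r$ lines, and so $F$ has no fractional pair. This number exceeds $k(k+1)/2$ for $r\ge12$, and it grows faster than every power of $k$.
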